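\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Jn}{\mathcal{J}_n}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Iapp}{\mathcal{I}_{app}}
\newcommand{\Ismall}{\mathcal{I}_{small}}
\newcommand{\lmax}{\ell_{max}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hfill$\Box$}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Optimal detection with the average likelihood ratio:\\
a proof by conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chan and Walther that the condensed
average likelihood ratio detects a signal on an unknown interval optimally at
every scale and can be computed in almost linear time. The original proof
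depends, under both the null hypothesis and the alternative, on the multiscale
theorem of D\"umbgen and Spokoiny. Ours needs neither that theorem nor any
chaining. Under the null hypothesis we condition each likelihood ratio on one
dyadic subinterval and evaluate a Gaussian integral. Under the alternative,
Jensen's inequality reduces the problem to a single normal variable. We also
give self-contained proofs of the two companion theorems, which locate the
detection thresholds of the scan and of the full average likelihood ratio.
\end{abstract}

\noindent\textbf{Keywords and phrases.} Average likelihood ratio, scan
statistic, optimal detection, nonintegrable martingale.

\noindent\textbf{AMS subject classification.} 62G10, 62G08

\section{Introduction and overview of results}\label{intro}

Suppose that a sequence of Gaussian observations may have a nonzero mean on an
interval of unknown position and length. Every candidate interval has a
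likelihood ratio statistic, and a test has to combine these. The scan takes
the largest of them, and the average likelihood ratio (ALR) takes their mean.
Chan and Walther~(2013) showed that the scan misses the optimal detection
threshold except for the shortest signals, while the ALR misses it by a factor
$\sqrt2$ for short signals. Their main theorem is that averaging over a
suitably thinned family of intervals, the condensed ALR, attains the threshold
at all scales.

The obstacle in proving this is that the terms of the average have infinite
mean under the null hypothesis. That the average nevertheless stays bounded in
probability is due to their dependence. Chan and Walther capture the
dependence with the theorem of D\"umbgen and Spokoiny~(2001) that, for Brownian
motion $W$,
\begin{equation}\label{DS}
\sup_{0\le s<t\le1}\Bigl(\frac{|W(t)-W(s)|}{\sqrt{t-s}}
-\sqrt{2\log\frac{e}{t-s}}\Bigr)<\infty\quad\text{a.s.},
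\end{equation}
a result obtained by chaining. They use (\ref{DS}) a second time to show that
all intervals close to the signal are significant at once. Rivera and
Walther~(2013) found that for a penalized scan on a sparse family of intervals
a union bound can take the place of such a result, but their analysis of the
condensed ALR for densities still goes through an analogue of (\ref{DS}).
Chan and Walther~(2015, Theorem~5) avoid the infinite mean by changing the
statistic: they insert a prescribed amplitude into each likelihood ratio
instead of maximizing over it. This makes the terms smaller, so their null
bound does not carry over to the condensed ALR.

In this paper we keep the original statistics and dispense with (\ref{DS}).
Given the sum of the noise over a subinterval of $I$, the likelihood ratio of
$I$ has a finite and explicit conditional mean. It is therefore enough to
truncate the statistics of the dyadic intervals, and for these a crude union
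bound suffices. As for the power, the intervals close to the signal need not
all be significant. By convexity it is enough that the mean of their
standardized sums is large.

The ingredients have precedents. The formula for the conditional mean is the
martingale property of the nonintegrable process $t^{-1/2}\exp(W(t)^2/2t)$.
Truncating such a process at its starting time goes back to Robbins~(1970) and
is developed by Wang and Ramdas~(2023). Dyadic approximation of intervals is
used for the scan by Arias-Castro, Donoho and Huo~(2005). From Chan and
Walther~(2013) we keep the combination of truncation with Markov's inequality,
and the idea of counting the intervals close to the signal. What appears to be
new is that conditioning and convexity make any uniform control of the
intervals unnecessary for the ALR.

Sections~\ref{compare} and~\ref{condensed} state the three theorems of Chan and
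Walther with their original numbering; the main one is Theorem~\ref{cond}.
Section~\ref{weighted} explains the method, Section~\ref{conclusion} compares it
with the original one, and Section~\ref{proofs} contains the proofs. The proof
of Theorem~\ref{cond} does not use Theorems~\ref{scan} and~\ref{ALR}, and no
proof relies on a result from the papers cited.

\section{The scan and the average likelihood ratio}\label{compare}

Let $\Jn=\{(\frac jn,\frac kn]:0\le j<k\le n\}$. The data are
\[
Y_i=\mu_n\mathbf 1_{I_n}(i/n)+Z_i,\qquad i=1,\dots,n,
\]
with independent standard normal $Z_i$ and unknown $\mu_n\in\mathbb R$ and
$I_n\in\Jn$. We test $\mu_n=0$ at a fixed level $\alpha\in(0,1)$. For
$I\in\Jn$, with length $|I|$, put
\[
Y(I):=\frac{\sum_{i\in nI}Y_i}{\sqrt{n|I|}},\qquad
\varphi(x):=e^{x^2/2},\qquad \theta_n:=|\mu_n|\sqrt{n|I_n|},
\]
and define $Z(I)$ in the same way as $Y(I)$. The likelihood ratio statistic of
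$I$ is $\varphi(Y(I))$, and $\theta_n$ measures the strength of the signal. The
scan and the ALR are
\[
M_n:=\max_{I\in\Jn}|Y(I)|,\qquad
A_n:=\frac1{n^2}\sum_{I\in\Jn}\varphi(Y(I)).
\]
Following Chan and Walther, we call a test \emph{optimal} if its power tends to
one whenever
\begin{equation}\label{opt}
\theta_n\ \ge\ \sqrt{2\log(1/|I_n|)}+b_n,\qquad b_n\to\infty .
\end{equation}
The lower bounds that motivate this definition can be found in D\"umbgen and
Spokoiny~(2001) and D\"umbgen and Walther~(2008).

\begin{Theorem}\label{scan}
Write $\kappa_n$ for the $(1-\alpha)$ null quantile of $M_n$.
\begin{enumerate}
\item If $\theta_n-\sqrt{2\log n}\to\infty$, then $\P(M_n>\kappa_n)\to1$.
\item If $\theta_n-\sqrt{2\log n}\to-\infty$, then
$\limsup_n\P(M_n>\kappa_n)\le\alpha$.
\end{enumerate}
\end{Theorem}

So the scan gains nothing from a long signal. The ALR does, but it has the
constant $2$ where (\ref{opt}) has $\sqrt2$:

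\begin{Theorem}\label{ALR}
Write $\tau_n$ for the $(1-\alpha)$ null quantile of $A_n$.
\begin{enumerate}
\item If $\liminf_n|I_n|>0$ and $\sqrt n\,|\mu_n|\to\infty$, then
$\P(A_n>\tau_n)\to1$.
\item If $|I_n|\to0$ and $\theta_n=K\sqrt{\log(1/|I_n|)}$ with $K<2$, then
$\limsup_n\P(A_n>\tau_n)\le\alpha$.
\item If $\theta_n-2\sqrt{\log(1/|I_n|)}\to\infty$, then $\P(A_n>\tau_n)\to1$.
\end{enumerate}
\end{Theorem}

\section{The condensed average likelihood ratio}\label{condensed}

The condensed ALR keeps all short intervals and restricts the endpoints of
longer ones to a grid. Let $\lmax=\lceil\log_2(n/\log n)\rceil$, and for
$\ell\ge1$ let $m_\ell=n2^{-\ell}$ and
$d_\ell=\lceil\sqrt{m_\ell}\,\ell^{4/5}/\log n\rceil$. Define
\begin{align*}
\Iapp(\ell)&:=\bigl\{(\tfrac jn,\tfrac kn]\in\Jn:\
 j,k\in d_\ell\mathbb Z,\ m_\ell<k-j\le2m_\ell\bigr\},\\
\Ismall&:=\bigl\{I\in\Jn:\ n|I|\le m_{\lmax}\bigr\},\qquad
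\Iapp:=\Ismall\cup\bigcup_{\ell=1}^{\lmax}\Iapp(\ell),
\end{align*}
and
\[
A_{n,cond}:=\frac1{\#\Iapp}\sum_{I\in\Iapp}\varphi(Y(I)).
\]

\begin{Theorem}\label{cond}
Write $\tau_{n,cond}$ for the $(1-\alpha)$ null quantile of $A_{n,cond}$. There
are constants $n_0$ and $b_0(\alpha)$ such that, for $n\ge n_0$,
$b\ge b_0(\alpha)$ and every signal with
$\theta_n\ge\sqrt{2\log(1/|I_n|)}+b$,
\[
\P(A_{n,cond}>\tau_{n,cond})\ \ge\ 1-e^{-b^2/32}.
\]
In particular the condensed ALR is optimal, whatever the lengths $|I_n|$.
Its computation takes $O(n\log^2n)$ steps.
\end{Theorem}

The explicit bound on the power is a small addition to the original statement
that comes out of the proof.

\section{Weighted sums of likelihood ratios}\label{weighted}

Both averages have the form
\[
T=\sum_{I\in\Jn}w_I\,\varphi(Y(I))
\]
with deterministic weights $w_I\ge0$. We give one condition on the weights that
keeps $T$ bounded under the null hypothesis, and one that makes it large under
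the alternative. The first rests on an identity.

\begin{Lemma}\label{identity}
Let $X$ and $V$ be jointly normal with means $0$, variances $1$ and correlation
$\rho>0$. Then for every real $s$
\[
\E\bigl(\varphi(X+s)\mid V\bigr)=\rho^{-1}\varphi(V+s/\rho).
\]
\end{Lemma}

Every $I$ contains a dyadic interval $D$ for which $Z(I)$ and $Z(D)$ have
correlation at least $\frac12$. In conditional mean, then, the likelihood ratio
of $I$ is at most twice that of $D$. This holds no matter how many intervals
share the same $D$, so there is no need to pass through finer and finer
approximations of $I$. Put
\[
h(I):=\sqrt{\log(e/|I|)}\ \ge1 .
\]

\begin{Proposition}\label{null}
If $\mu_n=0$, then for all $q\ge1$ and $\lambda>0$
\[
\P(T>\lambda)\ \le\ \frac2{q^2}+\frac{4\sqrt{\log(4q)}}{\lambda}\sum_Iw_Ih(I).
\]
Hence the $(1-\alpha)$ null quantile of $T$ stays bounded if $\sum_Iw_Ih(I)$
does.
\end{Proposition}

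The power depends on the total weight of the intervals close to the signal. For
$J\in\Jn$ let
\[
\Nb(J):=\Bigl\{I\in\Jn:\ I\subset J,\ \
\frac{|I|}{|J|}\ge1-\frac1{2h(J)}\Bigr\}.
\]

\begin{Proposition}\label{power}
Let $a\in\{1,2\}$, $c>0$ and $b\ge48$. If
\[
\sum_{I\in\Nb(I_n)}w_I\ \ge\ \frac{c\,|I_n|^a}{h(I_n)^6}
\qquad\text{and}\qquad
\theta_n\ \ge\ \sqrt{2a\log(1/|I_n|)}+b,
\]
then $\P\bigl(T<c\,e^{b^2/128}\bigr)\le e^{-b^2/32}$.
\end{Proposition}

The exponent $a$ accounts for the difference between the two averages. Up to
logarithmic factors, $\Nb(I_n)$ has $(n|I_n|)^2$ members out of $n^2$, so $a=2$
for the ALR. A grid with spacing about $\sqrt{n|I_n|}$ leaves $n|I_n|$ members
out of $n$, so $a=1$ for the condensed ALR.

\section{Conclusion}\label{conclusion}

The optimality of the condensed ALR follows from a Gaussian integral, a union
bound over dyadic intervals, Jensen's inequality and a count of grid points.
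The count is of the same kind as in the original proof. The simplification is
in the probabilistic part, where Propositions~\ref{null} and~\ref{power}
replace (\ref{DS}) and both of its applications.

For the negative statements in Theorems~\ref{scan} and~\ref{ALR}, Chan and
Walther use (\ref{DS}) again, together with two limit laws: the extreme value
limit of the scan (Siegmund and Venkatraman~(1995), Kabluchko~(2008)) and the
convergence of $A_n$ to a continuous distribution, which they state without
proof. The main role of these laws is to exclude a concentration of null
probability just below the critical value. We show this directly, by
monotonicity for the scan and by convexity for the ALR.

Lemma~\ref{identity} uses normality in an essential way. We do not know whether
a similar argument works in the density model of Rivera and Walther~(2013).

\section{Proofs}\label{proofs}

By symmetry we take $\mu_n\ge0$. Let $u_I\in\mathbb R^n$ be the unit vector for
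which $Z(I)=\langle u_I,Z\rangle$, and let
$\rho(I,J):=\langle u_I,u_J\rangle=|I\cap J|/\sqrt{|I||J|}$. Then
\begin{equation}\label{shift}
Y(I)=Z(I)+\rho(I,I_n)\,\theta_n .
\end{equation}
All union bounds use $\P(|X|>t)\le e^{-t^2/2}$ for standard normal $X$ and
$t\ge0$.

\pf{Lemma~\ref{identity}}
Write $X=\rho V+\sigma U$, where $\sigma^2=1-\rho^2$ and $U$ is standard normal
and independent of $V$. For real $x$,
\[
\E\varphi(x+\sigma U)
=\int\exp\Bigl(\frac{x^2}2+x\sigma u-\frac{\rho^2u^2}2\Bigr)\frac{du}{\sqrt{2\pi}}
=\frac1\rho\exp\Bigl(\frac{x^2}2+\frac{x^2\sigma^2}{2\rho^2}\Bigr)
=\frac1\rho\,\varphi\Bigl(\frac x\rho\Bigr).
\]
Now take $x=\rho V+s$. \done

\pf{Proposition~\ref{null}}
Call $D\in\Jn$ dyadic if $nD=(i2^p,(i+1)2^p]$ with integers $i,p\ge0$. There are
at most $n2^{-p}$ of these for each $p$, so
$\sum_D|D|^2\le\sum_{2^p\le n}2^p/n\le2$. Set $t_D:=2\sqrt{\log(q/|D|)}$. The event
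\[
\mathcal B:=\{|Z(D)|\le t_D\text{ for all dyadic }D\}
\]
satisfies $\P(\mathcal B^c)\le\sum_D|D|^2/q^2\le2/q^2$.

Given $I$, choose $p$ with $2^{p+1}-1\le n|I|<2^{p+2}-1$. Then $I$ contains a
dyadic $D$ with $n|D|=2^p$. Thus $|D|\ge|I|/4$ and $\rho:=\rho(I,D)\ge\frac12$.
By Lemma~\ref{identity},
\[
\E\bigl[\varphi(Z(I))\mathbf 1_{\mathcal B}\bigr]
\le\frac1\rho\,\E\bigl[\varphi(Z(D))\,\mathbf 1(|Z(D)|\le t_D)\bigr]
=\frac{2t_D}{\rho\sqrt{2\pi}}
\le4\sqrt{\log\frac{4q}{|I|}}\le4\sqrt{\log(4q)}\,h(I).
\]
Markov's inequality for $T\mathbf 1_{\mathcal B}$ gives the stated bound. For the
claim about quantiles, choose first $q$ and then $\lambda$ large. \done

\pf{Proposition~\ref{power}}
Let $L:=\log(1/|I_n|)$ and $h:=h(I_n)=\sqrt{1+L}$. Let $w$ be the total weight of
$\Nb(I_n)$, and put $\bar Y:=w^{-1}\sum_{I\in\Nb(I_n)}w_IY(I)$. This variable is
normal with variance at most one. On $\Nb(I_n)$ we have
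$\rho(I,I_n)=\sqrt{|I|/|I_n|}\ge1-\frac1{2h}$, so (\ref{shift}) gives
\[
\E\bar Y\ \ge\ \Bigl(1-\frac1{2h}\Bigr)\bigl(\sqrt{2aL}+b\bigr)
\ \ge\ \sqrt{2aL}-1+\frac b2\ \ge\ \sqrt{2aL}+\frac{3b}8 .
\]
Hence $\bar Y\ge\sqrt{2aL}+b/8$ with probability at least $1-e^{-b^2/32}$. On
this event Jensen's inequality yields
\[
T\ \ge\ w\,\varphi(\bar Y)\ \ge\
\frac{c\,e^{-aL}}{h^6}\exp\Bigl(aL+6\sqrt L+\frac{b^2}{128}\Bigr)
\ \ge\ c\,e^{b^2/128},
\]
because $h\le1+\sqrt L\le e^{\sqrt L}$. \done

\bigskip
A reader interested only in the main theorem can now turn to its proof below.
For Theorems~\ref{scan} and~\ref{ALR} we choose a number $r\in(0,1]$ and call
$I$ \emph{near} if $\rho(I,I_n)\ge r$, and \emph{far} otherwise. A near interval
meets $I_n$ and satisfies $r^2|I_n|\le|I|\le|I_n|/r^2$. Consequently
\begin{equation}\label{window}
\text{all near intervals lie in one interval of length }3|I_n|/r^2 .
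\end{equation}
We write $M_n^0$ and $A_n^0$ for the statistics computed from $Z$ instead of $Y$.

\pf{Theorem~\ref{scan}}
Let $t_n:=\sqrt{2\log n}$, with $n$ large. For $I\in\Jn$ let $g(I)$ be the
largest power of two not exceeding $\max(1,n|I|/\log n)$, and obtain $I^*$ by
rounding the endpoints of $I$ inwards to multiples of $g(I)/n$. For a given value
$g$ of $g(I)$, the interval $I^*$ has at most $n/g$ possible left endpoints and
$2\log n$ possible lengths. So there are at most $4n\log n$ distinct $I^*$.
Moreover $\rho(I,I^*)\ge|I^*|/|I|\ge1-2/\log n$, that is,
$\|u_I-u_{I^*}\|\le2/\sqrt{\log n}$. By union bounds, the inequalities
\begin{equation}\label{net}
\max_I|Z(I)-Z(I^*)|\le5,\qquad\max_I|Z(I^*)|\le t_n+1
\end{equation}
hold except on an event of probability at most $n^{-1}+4e^{-t_n}\log n\to0$. On
the other hand $M_n^0\ge\max_i|Z_i|$, and this exceeds $t_n-1$ with probability
tending to one since $n\P(|Z_1|>t_n-1)\to\infty$. Thus eventually
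\[
t_n-1\ \le\ \kappa_n\ \le\ t_n+6 ,
\]
and part~1 follows from $M_n\ge\theta_n-|Z(I_n)|$.

For part~2 take $r=(\log n)^{-2}$. Since $\theta_n\le t_n$, (\ref{shift}) and
(\ref{net}) give $|Y(I)|\le|Y(I^*)|+8$ for all $I$, with probability tending to
one. If $I$ is near, then $g(I)\ge r^2n|I_n|/(2\log n)$. The grids are nested, so
by (\ref{window}) the corresponding $I^*$ have their endpoints in a set of at
most $7\log^9n$ points. For each of these at most $49\log^{18}n$ intervals write
$u_{I^*}=\rho u_{I_n}+\sqrt{1-\rho^2}\,v$, with $v$ a unit vector orthogonal to
$u_{I_n}$. By Cauchy--Schwarz, $Y(I^*)^2\le Y(I_n)^2+\langle v,Z\rangle^2$. With
probability tending to one all the $\langle v,Z\rangle^2$ are at most
$40\log\log n$, and then
\[
\max_{I\text{ near}}|Y(I^*)|\ \le\ \sqrt{Y(I_n)^2+40\log\log n}
\ \le\ \max\Bigl(|Y(I_n)|,\frac{t_n}2\Bigr)+\frac{40\log\log n}{t_n}.
\]
As $Y(I_n)=\theta_n+O_p(1)$ and $t_n-\theta_n\to\infty$, the probability that
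$|Y(I)|>\kappa_n$ for some near $I$ tends to zero.

Far intervals satisfy $|Y(I)|\le M_n^0+rt_n$. We claim that $M_n^0$ has a density
$f$ with $f(t)\le e(1+t)$ for $t\ge0$. This finishes the proof, since then
\[
\P(M_n^0>\kappa_n-rt_n)\le\alpha+e(1+\kappa_n)\,rt_n=\alpha+O(1/\log n).
\]
The claim follows by a known argument, see Chernozhukov, Chetverikov and
Kato~(2015), which we include. $M_n^0$ is the maximum of $\langle v,Z\rangle$ over
the distinct unit vectors $v=\pm u_I$, and the maximizer is a.s.\ unique. Given
$\langle v,Z\rangle=t$, the vector $v$ is a maximizer if and only if
\[
\bigl\langle v',Z-\langle v,Z\rangle v\bigr\rangle\le t\,(1-\langle v,v'\rangle)
\quad\text{for all }v'.
\]
The left sides are jointly independent of $\langle v,Z\rangle$, and the right
sides are nondecreasing in $t$. Summing over $v$ shows that $M_n^0$ has a density
$f$ for which $e^{t^2/2}f(t)$ is nondecreasing. For $t\ge0$ it follows that
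$f\ge f(t)/e$ on $[t,t+\frac1{1+t}]$, and $\int f=1$ gives the claim. \done

\pf{Theorem~\ref{ALR}}
Since $h(I)\le|I|^{-1/2}$ and
\begin{equation}\label{sum}
\frac1{n^2}\sum_{I\in\Jn}|I|^{-1/2}\le\frac1n\sum_{k=1}^n\sqrt{n/k}\le2,
\end{equation}
Proposition~\ref{null} shows that $\tau_n$ is bounded. Deleting up to
$n|I_n|/(4h(I_n))$ design points from each end of $I_n$ leaves a member of
$\Nb(I_n)$. Therefore $\#\Nb(I_n)/n^2\ge|I_n|^2/(16h(I_n)^2)$, and
Proposition~\ref{power} with $a=2$ gives part~3. Part~1 is a special case.

For part~2 put $\gamma:=(2-K^2/2)/6>0$ and $r:=|I_n|^\gamma$, so that
$r\theta_n\to0$. By convexity, $\varphi(z+s)\le\varphi(z)+s\varphi(z+1)$ for
$0\le s\le1$. Applying this to the far intervals, we get for large $n$
\begin{equation}\label{split}
A_n\ \le\ A_n^0+\frac1{n^2}\sum_{I\text{ near}}\varphi(Y(I))
+\frac{r\theta_n}{n^2}\sum_{I\in\Jn}\varphi(Z(I)+1).
\end{equation}
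Both of the last two terms are handled by Lemma~\ref{identity}. With
$V:=Z(I_n)$, the lemma and (\ref{shift}) give
$\E(\varphi(Y(I))\mid V)\le r^{-1}\varphi(V+\theta_n)$ for near $I$. By
(\ref{window}) there are at most $9n^2|I_n|^2/r^4$ such $I$. So the conditional
mean of the middle term is at most
\[
9|I_n|^2r^{-5}\varphi(V+\theta_n)=9|I_n|^\gamma\exp(\theta_nV+V^2/2)=o_p(1),
\]
and the term itself is $o_p(1)$ by the conditional Markov inequality. For the last
term let $\mathcal B$, $D$ and $\rho\ge\frac12$ be as in the proof of
Proposition~\ref{null}. Then
\[
\E\bigl[\varphi(Z(I)+1)\mathbf 1_{\mathcal B}\bigr]
\le\frac1\rho\int_{-\infty}^{t_D}e^{v/\rho+1/(2\rho^2)}\,dv
\le e^{2t_D+2}\le e^{10+t_D^2/8}\le2e^{10}\sqrt{q/|I|}.
\]
By (\ref{sum}) and $\P(\mathcal B^c)\le2/q^2$, the last term of (\ref{split}) is
$O_p(r\theta_n)$. Hence $A_n\le A_n^0+o_p(1)$, and it suffices to show that for all
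$n$ and $\epsilon>0$
\begin{equation}\label{anti}
\P(\tau_n-\epsilon<A_n^0\le\tau_n)\le3\sqrt\epsilon .
\end{equation}
Write $Z=Z'+Xu_{(0,1]}$ with $X$ standard normal and independent of $Z'$. Given
$Z'$ we have $A_n^0=F(X)$, where $F(x):=n^{-2}\sum_I\varphi(Z'(I)+x\sqrt{|I|})$.
Since $\varphi''\ge1$, we have $F''\ge n^{-2}\sum_I|I|\ge\frac16$. Thus
$|F(x)-F(y)|\ge(x-y)^2/12$ whenever $x$ and $y$ lie on the same side of the
minimizer of $F$. The set $\{x:\tau_n-\epsilon<F(x)\le\tau_n\}$ therefore has
length at most $2\sqrt{12\epsilon}$. The density of $X$ is at most
$(2\pi)^{-1/2}$, so (\ref{anti}) follows. \done

\pf{Theorem~\ref{cond}}
After Propositions~\ref{null} and~\ref{power}, only counting remains. Note that
$\frac12\log n<m_{\lmax}\le\log n$. A member of $\Iapp(\ell)$ has at most
$n/d_\ell$ possible left endpoints and $2m_\ell/d_\ell$ possible lengths, so for
$n\ge3$
\begin{equation}\label{upper}
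\#\Iapp(\ell)\le\frac{2n\log^2n}{\ell^{8/5}},\qquad
\#\Ismall\le n\log n,\qquad\#\Iapp\le7n\log^2n .
\end{equation}
Once the partial sums of the $Y_i$ are stored, each term of $A_{n,cond}$ costs
$O(1)$ steps. This proves the claim about computation. We need one lower bound,
which is proved at the end.

\begin{Lemma}\label{count}
There is an $n_0$ such that for all $n\ge n_0$ and $J\in\Jn$
\[
\#\bigl(\Nb(J)\cap\Iapp\bigr)\ \ge\ \frac{n|J|\log^2n}{36^2\,h(J)^6}.
\]
\end{Lemma}

Let $w_I=1/\#\Iapp$ on $\Iapp$ and $w_I=0$ elsewhere. The case $J=(0,1]$ of the
lemma gives $\#\Iapp\ge36^{-2}n\log^2n$. Since $h(I)\le\sqrt{2\ell}$ on
$\Iapp(\ell)$, (\ref{upper}) yields
\[
\sum_Iw_Ih(I)\ \le\ 36^2\Bigl(\sum_{\ell\ge1}\frac{2\sqrt{2\ell}}{\ell^{8/5}}
+\frac{\sqrt{\log(en)}}{\log n}\Bigr)=O(1).
\]
By Proposition~\ref{null}, $\tau_{n,cond}\le\lambda$ for all $n\ge n_0$ and some
$\lambda=\lambda(\alpha)$. The case $J=I_n$ of the lemma and (\ref{upper}) show
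that Proposition~\ref{power} applies with $a=1$ and $c=1/(7\cdot36^2)$. The
theorem follows with any $b_0\ge48$ for which $c\,e^{b_0^2/128}>\lambda$.

\medskip
To prove Lemma~\ref{count}, write $nJ=(j_0,j_0+N]$ and $h=h(J)$. If
$N\le m_{\lmax}$, then $J$ itself belongs to $\Nb(J)\cap\Iapp$. One member is
enough here, since $N\le\log n$ and $h^2\ge\frac12\log n$.

Now let $N>m_{\lmax}$ and put $\eta:=N/(6h)$. Since $N-\eta<2(N-3\eta)$, at most
one of the numbers $m_\ell$ lies in $(N-3\eta,N-\eta]$. So one half of this range,
call it $R$, is contained in some $(m_\ell,2m_\ell]$ with $\ell\ge1$. As
$R\subset(N/2,N]$, we have $N/4<m_\ell<N$. This gives $\ell\le\lmax+1$ and
$\ell\le\log_2(4/|J|)\le2h^2$. In particular $\Iapp(\ell)\subset\Iapp$, because
$\Iapp(\lmax+1)\subset\Ismall$.

Any multiples $j\in[j_0,j_0+\eta)$ and $k\in R$ of $d_\ell$ give an interval
$(\frac jn,\frac{j+k}n]$ in $\Nb(J)\cap\Iapp(\ell)$, and there are at least
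$\lfloor\eta/d_\ell\rfloor^2$ such pairs. Put $x:=\sqrt N\,h^{8/5}/\log n$, so that
$d_\ell\le1+2x$. For $n$ beyond a universal bound we have $x\ge1$: either
$N\ge\log^2n$, or else both $N$ and $h^2$ are at least $\frac12\log n$, and then
$x\ge\frac13(\log n)^{3/10}$. Therefore
\[
\frac{\eta}{d_\ell}\ \ge\ \frac{\eta}{3x}\ =\ \frac{\sqrt N\,\log n}{18\,h^{13/5}} .
\]
Since $N>\frac12\log n$ and $h^2\le\log(en)$, the right side is at least a
universal positive multiple of $(\log n)^{1/5}$, and so exceeds one for large
$n$. Hence
\[
\Bigl\lfloor\frac{\eta}{d_\ell}\Bigr\rfloor^2
\ge\Bigl(\frac{\eta}{2d_\ell}\Bigr)^2
\ge\frac{N\log^2n}{36^2\,h^{26/5}}
\ge\frac{N\log^2n}{36^2\,h^6},
\]
as required. \done

\subsection*{References}

\begin{description}
\item[] Arias-Castro, E., Donoho, D.L. and Huo, X. (2005). Near-optimal
detection of geometric objects by fast multiscale methods.
\textsl{IEEE Trans. Inform. Theory} \textbf{51}, 2402--2425.
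\item[] Chan, H.P. and Walther, G. (2013). Detection with the scan and the
average likelihood ratio. \textsl{Statist. Sinica} \textbf{23}, 409--428.
arXiv:1107.4344.
\item[] Chan, H.P. and Walther, G. (2015). Optimal detection of multi-sample
aligned sparse signals. \textsl{Ann. Statist.} \textbf{43}, 1865--1895.
\item[] Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and
anti-concentration bounds for maxima of Gaussian random vectors.
\textsl{Probab. Theory Related Fields} \textbf{162}, 47--70.
\item[] D\"umbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of
qualitative hypotheses. \textsl{Ann. Statist.} \textbf{29}, 124--152.
\item[] D\"umbgen, L. and Walther, G. (2008). Multiscale inference about a
density. \textsl{Ann. Statist.} \textbf{36}, 1758--1785.
\item[] Kabluchko, Z. (2008). Extreme-value analysis of standardized Gaussian
increments. Manuscript.
\item[] Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the
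intensity of a Poisson process or in a density with likelihood ratio
statistics. \textsl{Scand. J. Statist.} \textbf{40}, 752--769.
\item[] Robbins, H. (1970). Statistical methods related to the law of the
iterated logarithm. \textsl{Ann. Math. Statist.} \textbf{41}, 1397--1409.
\item[] Siegmund, D. and Venkatraman, E.S. (1995). Using the generalized
likelihood ratio statistic for sequential detection of a change-point.
\textsl{Ann. Statist.} \textbf{23}, 255--271.
\item[] Wang, H. and Ramdas, A. (2023). The extended Ville's inequality for
nonintegrable nonnegative supermartingales. arXiv:2304.01163.
\end{description}

\end{document}
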